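# Why Is Inverse Entailment Complete for Relative Subsumption?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of Yamamoto's theorem that inverse entailment derives a clause $H$ from an example $E$ under a background theory $B$ exactly when $H$ subsumes $E$ relative to $B$ in Plotkin's sense. As usual, the Skolem constants for $E$ do not occur in $B$, $E$ or $H$, and the Herbrand universe is not empty. The original proof passes through two characterizations of SB-refutations. Ours uses no resolution and no earlier theorem: it converts a witness for either condition directly into a witness for the other. It covers all clausal theories and all clauses, and does not need the original assumptions that $E$ is not a tautology and that $B \not\models E$.

## 1. Introduction

In this paper we prove from the definitions alone the known description of the hypotheses that inverse entailment can find. The rule, due to [Muggleton, 1995], collects the ground literals refuted by a background theory $B$ together with the Skolemized negation of an example $E$. It may then return any clause $H$ that subsumes a disjunction of such literals.

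The main result of [Yamamoto, 1997a; 1997b] is that these clauses are exactly those which subsume $E$ relative to $B$ in the sense of [Plotkin, 1971], provided that $E$ is not a tautology and $B \not\models E$. The result prompted extensions of the rule [Muggleton, 1998; Ray, 2003], and it is still used to justify pruning in ILP systems [Hunter, 2021]. The simplest earlier proof known to us is Yamamoto's own. It shows that each of the two conditions is equivalent to the existence of a resolution refutation that uses $H$ exactly once. One equivalence is a theorem of Plotkin. The other is a completeness theorem obtained from the subsumption theorem for resolution.

Our contribution is a proof in which no refutation appears. Each condition says that $H$ subsumes some auxiliary clause: a ground clause $K$ for inverse entailment, and a clause $F$ for relative subsumption. We get $K$ from $F$ by grounding it. We get $F$ from $K$ by turning the Skolem constants back into variables and adding the literals of $E$. Only the usual conventions are needed, namely that the Skolem constants are new and that a ground term exists. The individual steps are familiar, and we credit them in Section 5.

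Section 2 contains the definitions, and Section 3 explains what completeness means here. The proof is in Section 4. In Section 5 we compare it with earlier work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Terminology in Logic

Background theories, examples and hypotheses are written in a first-order language $\mathcal{L}$. A *clause* is a finite disjunction of literals, which we identify with the set of those literals. We write $\forall(\varphi)$ for the universal closure of $\varphi$. A clause asserted on its own stands for its universal closure, whereas in $\forall(E \leftrightarrow F)$ the two disjunctions share their variables. By a *clausal theory* we mean finitely many clauses asserted together.

**Definition.** A clause $H$ *subsumes* a clause $F$ if $H\theta \subseteq F$ for some substitution $\theta$.

We take Plotkin's relation in the form used in [Yamamoto, 1997a].

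**Definition ([Plotkin, 1971]).** We write $H \succeq_{\mathrm P} E\ (B)$, and say that $H$ *subsumes $E$ relative to $B$*, if $H$ subsumes some clause $F$ with $B \models \forall(E \leftrightarrow F)$.

### 2.2. Inverse entailment

For the variables $x$ of $E$ we take distinct *Skolem constants* $c_x$ outside $\mathcal{L}$, and we let $\sigma$ be the substitution $x \mapsto c_x$. Ground terms, literals and clauses are formed in $\mathcal{L}$ extended with these constants. As is customary for Herbrand universes, this language is assumed to have at least one constant. The *complement* $\overline{E}$ is the ground formula $\neg(E\sigma)$.

**Definition ([Muggleton, 1995; Yamamoto, 1997a]).** The *bottom set* is
$$\mathrm{Bot}(E,B) = \{L \mid L \text{ is a ground literal and } B \wedge \overline{E} \models \neg L\}.$$
A clause $H$ of $\mathcal{L}$ is *derived with inverse entailment* from $E$ under $B$ if it subsumes a ground clause $K \subseteq \mathrm{Bot}(E,B)$.

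A disjunction is false exactly when all its literals are false. So for a ground clause $K$ the definition reads:

$$K \subseteq \mathrm{Bot}(E,B) \iff K \text{ is false in every model of } B \text{ in which } E\sigma \text{ is false.} \tag{$*$}$$

## 3. Completeness of Inductive Inference Rules

In [Yamamoto, 1997a] the main result (Lemma 1 there) is also restated as a completeness theorem (Theorem 4 there), in the following terms.

**Definition.** A hypothesis $H$ is *correct* if $B \wedge H$ has a model and implies $E$. A rule is *complete* w.r.t. $\succeq_{\mathrm P}$ if it derives only correct hypotheses, and derives every hypothesis $H$ with $H \succeq_{\mathrm P} E\ (B)$.

In this definition, hypotheses must be understood to range over the clauses consistent with $B$. Otherwise no rule at all is complete, as the next example shows.

**Example 1.** Let $B = \neg p(b)$, $E = p(a)$ and $H = p(x)$. Then $E$ is not a tautology and $B \not\models E$. Taking $F = E$ gives $H \succeq_{\mathrm P} E\ (B)$, yet $B \wedge H$ has no model.

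The equivalence in Theorem 1 below needs no such restriction.

## 4. Completeness of Inverse Entailment

**Theorem 1.** *Let $B$ be a clausal theory and let $E$ and $H$ be clauses. As in Section 2.2, suppose that none of them contains a Skolem constant $c_x$, and that a ground term exists. Then $H$ is derived with inverse entailment from $E$ under $B$ iff $H \succeq_{\mathrm P} E\ (B)$.*

**Proof.** *(If.)* Let $H\theta \subseteq F$ and $B \models \forall(E \leftrightarrow F)$. Extend $\sigma$ to a substitution $\gamma$ for which $K = F\gamma$ is ground. Then $H\theta\gamma \subseteq K$. Since $E\gamma = E\sigma$, instantiating with $\gamma$ gives $B \models E\sigma \leftrightarrow K$. Hence $K \subseteq \mathrm{Bot}(E,B)$ by $(*)$.

*(Only if.)* Let $H\theta \subseteq K \subseteq \mathrm{Bot}(E,B)$. Replace every $c_x$ by $x$ in $K$ and in the terms of $\theta$, and call the results $K'$ and $\theta'$. As no $c_x$ occurs in $H$, we have $H\theta' \subseteq K'$. So $H$ subsumes
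$$F = E \vee K'.$$
To show $B \models \forall(E \leftrightarrow F)$, take a model of $B$ and a variable assignment $v$. If $E$ is true under $v$, so is $F$. Suppose $E$ is false under $v$. Interpret each $c_x$ as $v(x)$, which affects none of $B$, $E$ and $K'$. Now $E\sigma$ and $K$ have the truth values that $E$ and $K'$, respectively, have under $v$. Thus $E\sigma$ is false, and $K$ is false by $(*)$. Therefore $K'$, and with it $F$, is false under $v$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, every $H$ derived with inverse entailment satisfies $B \wedge H \models E$. On hypotheses consistent with $B$, inverse entailment is complete w.r.t. $\succeq_{\mathrm P}$.*

**Proof.** By Theorem 1, a derived $H$ subsumes some $F$ with $B \models \forall(E \leftrightarrow F)$. Every model of $B \wedge H$ satisfies $\forall(F)$, and hence $\forall(E)$. So $H$ is correct if it is consistent with $B$. The other requirement of completeness is the "if" part of Theorem 1. ∎

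**Example 2.** We illustrate the two conversions on an example from [Muggleton, 1995]:
$$
\begin{aligned}
B &= (\text{pet}(x) \leftarrow \text{cat}(x)) \wedge (\text{cuddly-pet}(x) \leftarrow \text{small}(x), \text{fluffy}(x), \text{pet}(x)),\\
E &= \text{cuddly-pet}(x) \leftarrow \text{fluffy}(x), \text{cat}(x).
\end{aligned}
$$
The clause $K = \text{small}(c_x) \leftarrow \text{fluffy}(c_x), \text{cat}(c_x)$ is contained in the bottom set. The second half of the proof turns it into
$$F = \text{cuddly-pet}(x) \vee \text{small}(x) \leftarrow \text{fluffy}(x), \text{cat}(x).$$
This clause is equivalent to $E$ under $B$, because a small fluffy cat is a cuddly pet. The first half of the proof turns $F$ into $E\sigma \vee K$, which is again contained in the bottom set.

## 5. Comparing the Proof with Earlier Work

An *SB-refutation* of $(T,H)$ is a resolution refutation from $T$ and $H$ in which $H$ is used exactly once. The argument of [Yamamoto, 1997a], which the abstract of [Yamamoto, 1997b] also describes, is the chain
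$$
\begin{aligned}
H \succeq_{\mathrm P} E\ (B) &\iff (B \wedge \overline{E},\, H) \text{ has an SB-refutation}\\
&\iff H\theta \subseteq \mathrm{Bot}(E,B) \text{ for some } \theta.
\end{aligned}
$$
The first step is quoted from [Plotkin, 1971]. The second is Theorem 3 of [Yamamoto, 1997a], which rests on the subsumption theorem. In each step one must build a refutation from a semantic assumption, which requires the completeness of resolution. In each step one must also recover a single instance of $H$ from an arbitrary SB-refutation.

All of this work concerns the middle statement of the chain, which our proof never reaches. The assumptions that $E$ is not a tautology and that $B \not\models E$ belong to the same detour. They exclude two exceptional cases of Plotkin's theorem, and they make $B \wedge \overline{E}$ consistent, as the second step requires. This is why Theorem 1 can omit them.

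The ideas we do use have the following sources.

- Reasoning from $B \wedge \overline{E}$ to the negated literals of a hypothesis is the original idea of [Muggleton, 1995]. The "if" part applies it to one ground instance of $H$.
- Relative subsumption is often defined by requiring $B \models \forall(H\theta \rightarrow E)$ for some $\theta$ [Niblett, 1988; Nienhuys-Cheng and de Wolf, 1997]. Adding the literals of $E$ to an instance of $H$ is the standard passage from that form to the one above.
- When $B$ consists of ground literals, relative subsumption is classically treated as ordinary subsumption of $E$ enlarged by their negations. See Definition 13 of [Nienhuys-Cheng and de Wolf, 1996].
- Replacing Skolem constants by variables inside a substitution occurs, for example, in the proof of Lemma 2 of [Nienhuys-Cheng and de Wolf, 1996], where it is combined with the subsumption theorem. Interpreting new constants by the values of an assignment is the textbook justification of generalization on constants.

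Our only claim is that these steps already prove the whole theorem.

## 6. Concluding Remarks

We have proved Yamamoto's characterization of inverse entailment by translating between the clauses $K$ and $F$ that witness its two sides. His results on SB-resolution and on saturant generalization are separate statements, which we neither use nor reprove.

The proof of Theorem 1 never inspects the form of $B$, and the only change it makes to a model is to interpret the Skolem constants. It therefore holds word for word when $B$ is any set of sentences of $\mathcal{L}$. It also holds when consequence, in both definitions, is taken over any fixed class of $\mathcal{L}$-structures, such as the finite ones, provided the Skolem constants may denote arbitrary elements. In particular, the theorem depends neither on compactness nor on the existence of a complete proof procedure.

## References

[Hunter, 2021] B. Hunter. *Preprocessing in Inductive Logic Programming.* Master's dissertation, University of Oxford, 2021. arXiv:2112.12551.

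[Muggleton, 1995] S. Muggleton. Inverse Entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Muggleton, 1998] S. Muggleton. Completing Inverse Entailment. In *Inductive Logic Programming (ILP-98)*, LNAI 1446. Springer, 1998.

[Niblett, 1988] T. Niblett. A Study of Generalisation in Logic Programs. In *Proceedings of the 3rd European Working Session on Learning*. Pitman, 1988.

[Nienhuys-Cheng and de Wolf, 1996] S.-H. Nienhuys-Cheng and R. de Wolf. Least Generalizations and Greatest Specializations of Sets of Clauses. *J. of Artificial Intelligence Research*, 4:341–363, 1996. arXiv:cs/9605102.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming.* LNAI 1228. Springer, 1997.

[Plotkin, 1971] G. D. Plotkin. *Automatic Methods of Inductive Inference.* PhD thesis, Edinburgh University, 1971.

[Ray, 2003] O. Ray. *HAIL: Hybrid Abductive-Inductive Learning.* Departmental technical report, Imperial College London, 2003.

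[Yamamoto, 1997a] A. Yamamoto. Which Hypotheses Can Be Found with Inverse Entailment? Extended abstract, 1997.

[Yamamoto, 1997b] A. Yamamoto. Which Hypotheses Can Be Found with Inverse Entailment? In *Inductive Logic Programming (ILP-97)*, LNAI 1297, pages 296–308. Springer, 1997.
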